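# ADAPTIVE POLICIES WITH LOGARITHMIC REGRET FOR FINITE COMMUNICATING ZERO-SUM STOCHASTIC GAMES

Claude

*Autonomous unpublished manuscript*

We study adaptive control of a finite zero-sum stochastic game whose transition law and bounded rewards are known only to the opponent. States, rewards and the actions of both players are observed. We construct one policy whose expected total reward falls short of the $N$-stage value by $O(\log N)$ in every communicating game, without assuming irreducibility or uniqueness of equilibria. In every other game whose average reward optimality equations have a solution with constant gain, its shortfall is $o(\omega(N)\log N)$, where $\omega\uparrow\infty$ is any function chosen in advance. Neither order can be improved. The constants depend on the game. The policy puts the optimality equations in a triangular form that reflects the accuracy of the data, and it corrects each unknown in response to the opponent's actions.

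## 1. Introduction

Consider a zero-sum stochastic game (Shapley 1953) with finitely many states and actions. The maximizing player, called the controller, knows neither the transition law nor the mean rewards. The opponent knows both, and knows the controller's policy. Theorem 1 determines the orders of regret, relative to the value, that a single policy can attain when both players' actions are observed. For communicating games the optimal order is $\log N$. For the class of all games whose $N$-stage value is $Ng+O(1)$, with the same $g$ in every state, the attainable orders are exactly those that grow faster than $\log N$.

The starting point is the theorem of Burnetas and Katehakis (1997), who extended Lai and Robbins (1985) to irreducible Markov decision processes (MDPs). Complete information yields the reward $Ng+O(1)$, and they showed that the best adaptive policies lose only a further term of order $\log N$, whose coefficient they identified. For communicating MDPs the logarithmic order is due to Jaksch, Ortner and Auer (2010), and the coefficient to Boone and Maillard (2025) and Boone (2025). We ask whether ignorance of the model stays this cheap when an informed opponent shares control of the process.

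For repeated matrix games, which have one state, Shimkin and Shwartz (1995, 1996) obtained asymptotically efficient strategies when the parameter set is finite. For an arbitrary unknown matrix, O'Donoghue, Lattimore and Osband (2021) gave an $\tilde O(\sqrt N)$ bound. Maiti, Jamieson and Ratliff (2025) showed that an upper confidence rule really does lose $\Omega(\sqrt N)$ at a fixed $2\times2$ game. They obtained polylogarithmic regret for $2\times 2$ games, and for larger games when the whole matrix is sampled in each period. Ito et al. (2026) obtained logarithmic regret relative to the pure maximin value. The closest result is that of Zhang (2026), who proved a polylogarithmic bound for matrix games of arbitrary size under the feedback used here.

For games with several states, Brafman and Tennenholtz (2002) showed that the value can be approached. Wei, Hong and Lu (2017) proved regret $\tilde O(\sqrt N)$ for irreducible games and $\tilde O(N^{2/3})$ for communicating games. Square-root bounds are also known in a Bayesian sense (Jafarnia-Jahromi, Jain and Nayyar 2021) and for episodic games (Xie et al. 2020). We know of no earlier bound smaller than every power of $N$ that holds at every game with several states, even among irreducible games.

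There are three difficulties. Optimal strategies are mixed, so an estimation error of size $t^{-1/2}$ can be exploited in every period. The opponent decides which data are collected, so different parts of the model are known with very different accuracies. Finally, the optimality equations are nonlinear in the strategy and the bias, and their solution set can be singular.

We order the unknown parameters by accuracy and ask, for each coordinate of a solution, how far down this list one must go before the coordinate becomes algebraically dependent on the parameters and on the preceding coordinates. This gives smooth triangular coordinates at every game, however degenerate. In them, each equation involves only quantities known at least as accurately as its own coefficients. Finitely many such coordinate systems cover all games, and in each a linear feedback rule removes the first-order effect of estimation errors.

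Several ingredients are borrowed. Steps of order $1/t$ in response to the opponent appear in Maiti, Jamieson and Ratliff (2025), and our quadratic potential follows Zinkevich (2003). Optimism about rarely sampled transitions comes from Brafman and Tennenholtz (2002), span constraints from Bartlett and Tewari (2009), and doubling epochs from Jaksch, Ortner and Auer (2010). Triangular systems go back to Ritt (1950), and real algebraic methods in stochastic games to Bewley and Kohlberg (1976). Identification through increasing compact sets is in the spirit of Dembo and Peres (1994).

Our bounds hold game by game. They do not replace the uniform bounds above, they do not identify the leading coefficient, and no computational efficiency is claimed.

The model is given in §2. The policies and the main theorem are in §3. In §4 we bound the regret within one epoch. Lower bounds are proved in §5 and upper bounds in §6, and §7 contains extensions. Appendix A has the proofs of the lemmata, and Appendix B has two examples.

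## 2. The incomplete information model

Let $S$ be a finite state space. In state $x$ the controller and the opponent have finite nonempty action sets $A(x)$ and $B(x)$. We call $(x,b)$ a *pair* and $z=(x,a,b)$ a *triple*, and write $\mathcal Z$ for the set of triples. A game $P$ assigns to each triple a probability law on $[0,1]\times S$.

In period $t=0,1,\dots$ the players choose $A_t$ and $B_t$ independently given the history. The reward and next state $(r_t,X_{t+1})$ are then drawn from the law of $Z_t=(X_t,A_t,B_t)$. All these variables are observed by both players. We realize the outcomes of the successive occurrences of each triple as an i.i.d. sequence.

A policy $\pi$ of the controller is *adaptive* if it depends neither on $P$ nor on the horizon. The opponent's strategy $\sigma$ is unrestricted.

Let $\theta^P_z=(r(z),p(z))$ consist of the mean reward and the transition vector of $z$. We regard it as a point of $\Theta=[0,2]\times\Delta(S)$, where $\Delta(\cdot)$ denotes the probability simplex. The wider reward range leaves room for a bonus. The norm $\|\cdot\|$ is the maximum norm.

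### 2.1. Unobservable quantities

(i) *Value and regret.* Put

$$V_N^\pi(x_0,P)=\inf_\sigma \mathbf E\sum_{t<N}r_t,\qquad V_N=\sup_\pi V_N^\pi,\qquad R_N^\pi=V_N-V_N^\pi .$$

(ii) *Optimality equations.* Let $\mathcal P$ be the class of games for which some $g\in\mathbb R$ and $h\in\mathbb R^S$ satisfy

$$g+h(x)=\max_{\xi_x\in\Delta(A(x))}\ \min_{b\in B(x)}\ \sum_a\xi_x(a)\,[\,r(x,a,b)+p(x,a,b)h\,],\qquad x\in S. \tag{2.1}$$

Iterating (2.1) gives $V_N(x_0,P)=Ng+O(1)$ for every $x_0$. Conversely, this expansion implies that (2.1) is solvable (Gaubert and Gunawardena 2004). We call $g-r_t$ the *loss* in period $t$. It is at most 1, and up to a bounded term the regret is the largest expected total loss that the opponent can cause.

For an integer $D\ge1$, let $\mathcal P_D$ be the class of games in which $h$ can be chosen with $\max h-\min h\le D$. It contains all repeated episodic games with a fixed initial state and episodes of length $D$.

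A game is *communicating*, written $P\in\mathcal P_c$, if the following holds.

> Every nonempty proper subset $U\subset S$ contains a state $x$ such that, for each $b\in B(x)$, some $a\in A(x)$ leads out of $U$ with positive probability.

This is the finite diameter condition of Wei, Hong and Lu (2017). If it fails, the opponent can confine the process to $U$. If it holds, uniformly random play reaches every state in bounded expected time. Matrix games, irreducible games and communicating MDPs all belong to $\mathcal P_c$. The supports of the transition vectors are not assumed known.

(iii) *Restricted problems.* Let $K\subseteq\mathcal Z$, $m\in[1,\infty]$ and $\theta=(r(z),p(z))_{z\in K}\in\Theta^K$. Set

$$\mathcal L(z;\theta,h)=\begin{cases}r(z)+p(z)h,&z\in K,\\ 1+\max h,&z\notin K.\end{cases}$$

The *restricted problem* $(K,m,\theta)$ is to maximize $\gamma$ over $w=(\gamma,h,\xi)\in\mathbb R^d$ subject to $\gamma\le1$, $0\le h\le m$, $\xi_x\in\Delta(A(x))$ and

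$$\sum_a\xi_x(a)\,\mathcal L(x,a,b;\theta,h)\ \ge\ \gamma+h(x)\qquad\text{for all pairs }(x,b). \tag{2.2}$$

Its supremum is denoted by $\gamma^*\in[0,1]$. The problem is *solvable* if the supremum is attained, as it always is when $m<\infty$. In that case $w^*=(\gamma^*,h^*,\xi^*)$ denotes the optimal solution with least $\max h$, ties being broken lexicographically. The first coordinate of $w$ is always $w_1=\gamma$. Restriction of $\theta^P$ to $K$ is left implicit.

**LEMMA 1.** (i) *If (2.1) has a solution with $\max h-\min h\le m$, then $\gamma^*(K,m,\theta^P)\ge g$ for every $K$.*

(ii) *$\mathcal P_c\subseteq\mathcal P$. For $P\in\mathcal P_c$ there is a constant $D_0$ such that, for every $K$ and every $\theta$ near $\theta^P$, the problem $(K,\infty,\theta)$ is solvable and $\max h^*\le D_0$.*

### 2.2. Optimality criteria

A positive function $F$ is an *attainable order* on a class of games if one adaptive policy satisfies $R_N^\pi(x_0,P)=O(F(N))$ for every $x_0$ and every $P$ in the class. The implied constant may depend on $P$. If $F$ grows more slowly than every power of $N$, such a policy is uniformly fast convergent in the sense of Burnetas and Katehakis (1997).

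Throughout, $\omega$ is a positive nondecreasing function on $[1,\infty)$ that tends to infinity.

### 2.3. Estimators

Time is divided into *epochs*. At the start of an epoch, let $\bar n(z)$ be the largest power of two not exceeding the number of past occurrences of $z$, with $\bar n(z)=0$ if there are none. For triples with $\bar n(z)\ge1$ define the following quantities, which stay fixed during the epoch.

(i) The estimate $\hat\theta_z$ is the empirical mean based on the first $\bar n(z)$ occurrences of $z$.

(ii) The *age* of $z$ is the number of epochs, including the present one, that have started with the present value of $\bar n(z)$.

(iii) The *weight* of $z$ is $n(z)=\bar n(z)/\sqrt{\operatorname{age}(z)}$.

The epoch ends as soon as the elapsed time or the count of some triple becomes a power of two, or some triple with $\bar n(z)\geq 1$ has occurred at least $n(z)$ times within it. Weights are reduced with age because the opponent can stop sampling a triple just when its estimate is unusually poor.

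**LEMMA 2.** *There is a constant $C$, depending only on the numbers of states and actions, such that for all strategies and all $N\ge2$:*

(i) *at most $C\log N$ epochs start before time $N$;*

(ii) *the sum over these epochs of $\max_z n(z)\|\hat\theta_z-\theta_z^P\|^2$ has expectation at most $C\log N$;*

(iii) *for $J\ge1$, there are at most $2|\mathcal Z|J$ periods with $\bar n(Z_t)<J$.*

## 3. Tracking policies and the main theorem

Restricted problems are used in two regimes. In the *variable* regime the parameter is $s=(m,\theta)$ with $1\le m<\infty$. In the *fixed* regime $m$ is a given integer or $\infty$, and $s=\theta$. In the variable regime every polynomial below may also involve $m$, which the controller knows exactly. We suppress this argument.

**Charts.** Let $K$ be ordered as $z_1,\dots,z_k$, and write $\theta_{\le i}=(\theta_{z_1},\dots,\theta_{z_i})$. Given a solvable $s$, let $I(x)$ be the support of $\xi_x^*$. A pair $(x,b)$ is *open* if $(x,a,b)\notin K$ for some $a\in I(x)$. For any other pair put

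$$f_{xb}(\theta,w)=\sum_{a\in I(x)}\xi_x(a)\,[\,r(x,a,b)+p(x,a,b)h\,]-h(x)-\gamma .$$

The pair is *tight* if $f_{xb}(\theta,w^*)=0$, and *slack* otherwise.

The *relations* at $s$ are the following polynomials $f$. Each vanishes at $w^*$ and has a *rank* $i_f$.

- For a tight pair, $f_{xb}$ is a relation. Its rank is the largest $i$ such that $z_i=(x,a,b)$ for some $a\in I(x)$.
- The polynomials $\sum_a\xi_x(a)-1$, and $\xi_x(a)$ for $a\notin I(x)$, are relations of rank 0.

A *chart* specifies supports and tight pairs, ranks $i_1,\dots,i_d\in\{0,\dots,k\}$ for the coordinates of $w$, and polynomials with integer coefficients

$$\Phi_j(\theta_{\le i_j},w_1,\dots,w_j),\qquad U_f(\theta_{\le i_f},w),\qquad C_{fj}(\theta_{\le i_f},w).$$

It is *valid* at $s$ if three conditions hold.

(C1) Its supports and tight pairs are those of $w^*(s)$.

(C2) At $(\theta,w^*)$ we have $\Phi_j=0$, $\partial\Phi_j/\partial w_j\ne0$ and $U_f\ne0$, for all $j$ and all relations $f$.

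(C3) At the given $s$, every relation satisfies $U_f\,f=\sum_{j:\,i_j\le i_f}C_{fj}\Phi_j$ identically in $w$.

**LEMMA 3.** *In either regime, and for each ordered set $K$, there is a finite family of charts such that at every solvable $s$ one of them is valid.*

Fix these families. For a chart valid at $s$, the *condition number* $\Lambda(s)$ is the largest of $2$, $\|s\|$, $\|w^*\|$ and the reciprocals of the following numbers: $\xi_x^*(a)$ for $a\in I(x)$, the values $f_{xb}(\theta,w^*)$ of slack pairs, and $|\partial\Phi_j/\partial w_j|$ and $|U_f|$ at $(\theta,w^*)$.

**The tracking rule.** The rule runs for one epoch. The set $K$ is ordered by decreasing weight, and we write $n_i=n(z_i)$. The other inputs are a chart, the estimate $\hat\theta$, a reference point $\tilde w$ and a radius $\varepsilon$.

Let $\varphi_j(\theta,w)$ be the real root of $\Phi_j(\theta,w_1,\dots,w_{j-1},\cdot\,)$ nearest to $\tilde w_j$, and put $y_j=w_j-\varphi_j$. Then $\Phi_j=\psi_jy_j$, where

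$$\psi_j=\int_0^1\frac{\partial\Phi_j}{\partial w_j}(\theta,w_1,\dots,w_{j-1},\varphi_j+vy_j)\,dv .$$

Set $c_{fj}=C_{fj}\psi_j/U_f$ if $i_j\le i_f$, and $c_{fj}=0$ otherwise. The controller keeps a vector $u\in[-\varepsilon,\varepsilon]^d$, initially zero, and acts as follows in each period.

(I) Compute $w(u)$ recursively from $w_j=u_j+\varphi_j(\hat\theta,w)$, $j=1,\dots,d$. Draw the action from the component $\xi_{X_t}$ of $w(u)$.

(II) If $(X_t,B_t)$ is open or slack, leave $u$ unchanged. If it is tight, with relation $f$, put

$$(\chi,\iota)=\begin{cases}(1,i_f),& i_f\ge i_1,\\ (1,i_1),& i_f<i_1\text{ and }u_1<\varepsilon/2,\\ (0,i_f),& i_f<i_1\text{ and }u_1\ge\varepsilon/2 .\end{cases}$$

The middle case is called a *raising step*.

(III) For a tight pair let $\tau=1/n_\iota$ and $G_j(\theta)=c_{fj}(\theta,w(u))+\chi\mathbf 1\{j=1\}$. Replace each $u_j$ with $i_j\ge1$ by the point of $[-\varepsilon,\varepsilon]$ nearest to

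$$(1-\tau)u_j+G_j(\hat\theta)/n_{i_j}. \tag{3.1}$$

Each coordinate thus moves in the direction that would have paid against the opponent's last action, with a step inversely proportional to the weight of the data behind it. Raising steps increase the target $\gamma$ when the opponent uses pairs that are known more accurately than the value itself.

**Choice of a chart.** In the fixed regime we also use a subset $K'\subseteq K$ and the function

$$\rho(\theta)=\sup\{v\in[0,1]:\ \gamma^*(\theta')\le\gamma^*(\theta)\ \text{whenever }\theta'\in\Theta^K,\ \theta'=\theta\text{ on }K',\ \|\theta'-\theta\|\le v\}.$$

It measures how large an error outside $K'$ can be without concealing a higher value. In the variable regime take $K'=K$.

All these objects are semialgebraic. For each ordered $K$ and each $K'$, fix a cylindrical cell decomposition of the parameter space, with the coordinates of $K'$ first, that has the following properties (see Appendix A). On each cell either no parameter is solvable or all are. In the latter case one chart is valid throughout the cell and $w^*$ is continuous on it. In the fixed regime, $\rho$ is continuous on each cell and is either positive or identically zero there.

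For $M=1,2,\dots$, let $\mathcal K_M$ be the union over all cells $\mathcal C$ of the sets

$$\mathcal C_M=\{s\in\mathcal C:\ \|s\|\le e^M,\ \operatorname{dist}(s,\overline{\mathcal C}\setminus\mathcal C)\ge e^{-M}\}.$$

Let $\kappa\ge1$ be the exponent in Proposition 1 below. It depends only on the families of charts.

**LEMMA 4.** (i) *Each $\mathcal C_M$ is compact. For every $\theta$ and all large $M$, we have $\theta\in\mathcal K_M$ in the fixed regime and $(M,\theta)\in\mathcal K_M$ in the variable regime.*

*In each regime there are numbers $H_M\uparrow\infty$, $\varepsilon_M=H_M^{-\kappa}$ and $\delta_M\downarrow0$, with $\delta_M\le\varepsilon_M^2/2$, for which the following hold for all ordered $K$ and all $K'$.*

(ii) *If $s,\tilde s\in\mathcal K_M$ and $\|s-\tilde s\|\le2\delta_M$, then $s$ and $\tilde s$ lie in one cell. If they are solvable, then $\Lambda(s)\le H_M$ and $\|w^*(s)-w^*(\tilde s)\|\le\varepsilon_M$.*

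(iii) *In the fixed regime, let $\theta,\tilde\theta\in\mathcal K_M$ differ by at most $2\delta_M$ on $K'$, with $\tilde\theta$ solvable and $\rho(\tilde\theta)>0$. Then the cell of $\tilde\theta$ contains a point $\theta^\circ$ that equals $\theta$ on $K'$ and satisfies*

$$\|\theta^\circ-\tilde\theta\|\le\min\{\varepsilon_M^2/2,\ \rho(\tilde\theta)/4\},\qquad \rho(\theta^\circ)>\rho(\tilde\theta)/2,$$

$$\Lambda(\theta^\circ)\le H_M,\qquad \|w^*(\theta^\circ)-w^*(\tilde\theta)\|\le\varepsilon_M .$$

To *track from* $\tilde s\in\mathcal K_M$ means to run the tracking rule with the chart of the cell of $\tilde s$, with $\tilde w=w^*(\tilde s)$ and $\varepsilon=\varepsilon_M$. Choices are made lexicographically. If an instruction cannot be carried out and no alternative is specified, fixed default actions are used for the rest of the epoch.

**The auxiliary policy $\pi_1$.** This policy uses the variable regime. Call the periods $2^l\le t<2^{l+1}$ *block* $l$. Choose nondecreasing integers $M_l\to\infty$ so slowly that $\delta_{M_l}^{-4}\le\omega(2^l)$ for all large $l$. In an epoch of block $l$, put $M=M_l$ and

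$$K=\{z:\ \bar n(z)\ge(l+1)/\delta_M^2\}.$$

Choose $(M,\tilde\theta)\in\mathcal K_M$ with $\|\tilde\theta-\hat\theta\|\le\delta_M$, and track from it.

**The policy $\pi_0$.** This policy uses the fixed regime. It starts afresh in successive *stages* of lengths $L=2^{2^j}$, $j=1,2,\dots$. Choose a nondecreasing integer function $M(L)\to\infty$ so slowly that $\delta=\delta_{M(L)}$ satisfies

$$e^{2/\delta}\le\min\{\log L,\ \omega(\sqrt L)\}\qquad\text{for all large }L. \tag{3.2}$$

To *fall back* means to complete the stage with a fresh copy of $\pi_1$, built with the function $L\mapsto1/\delta_{M(L)}$ in place of $\omega$.

In a stage of length $L$ write $\ell=\log L$ and $M=M(L)$, and start with $\lambda=1$. Each epoch proceeds as follows.

(a) Put $K=\{z:\bar n(z)\ge\lambda\ell\}$ and $K'=\{z:\bar n(z)\ge\ell/\delta^2\}$. Fall back if $\lambda>\delta^{-2}$, or if no solvable $\tilde\theta\in\mathcal K_M$ lies within $\delta$ of $\hat\theta$. Otherwise choose such a $\tilde\theta$.

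(b) If $\rho(\tilde\theta)\ge8/\sqrt\lambda$, track from $\tilde\theta$.

(c) If $0<\rho(\tilde\theta)<8/\sqrt\lambda$, double $\lambda$ and return to (a).

(d) If $\rho(\tilde\theta)=0$, *probe*: add $\delta^2$ to the reward coordinates of $\hat\theta$ on $K\setminus K'$, and play the stationary strategy $\xi^*$ of the resulting restricted problem. Fall back if that problem is not solvable, or once the stage has had $e^{1/\delta}\ell$ probing periods.

We can now state the main theorem.

**THEOREM 1.** (i) *The policy $\pi_0$ with $m=\infty$ satisfies, for every $x_0$,*

$$R_N^{\pi_0}(x_0,P)=O(\log N)\quad\forall P\in\mathcal P_c,\qquad R_N^{\pi_0}(x_0,P)=o(\omega(N)\log N)\quad\forall P\in\mathcal P .$$

(ii) *The policy $\pi_0$ with $m=D$ satisfies $R_N^{\pi_0}(x_0,P)=O(\log N)$ for every $x_0$ and every $P\in\mathcal P_D$.*

(iii) *Suppose that $|S|\ge2$ and that the controller has at least two actions in some state. Then $F$ is an attainable order on $\mathcal P_c$, or on $\mathcal P_D$, if and only if $\liminf F(N)/\log N>0$. It is an attainable order on $\mathcal P$ if and only if $F(N)/\log N\to\infty$.*

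PROOF. A stage that begins before time $N\ge2$ has length $L\le N^2$, and the logarithms of these lengths sum to at most $4\log N$. Summing Theorem 4 of §6 over the stages gives the two $O(\log N)$ bounds. It also gives $O(\sqrt{\omega(N)}\log N)$ on $\mathcal P$. This proves (i) and (ii).

Sufficiency in (iii) follows, with $\omega(N)=\inf_{n\ge \max(N,2)}F(n)/\log n$ in the case of $\mathcal P$. For necessity, apply Theorem 2 of §5 along a sequence of horizons on which $F(N)/\log N$ tends to zero or stays bounded, respectively. □

## 4. The regret within an epoch

The next result shows that, apart from occurrences of triples outside a set $K^\circ$, the cost of an epoch depends only on the normalized estimation error. It does not depend on the length of the epoch or on the ratios between weights.

**PROPOSITION 1.** *There is an exponent $\kappa\geq1$, depending only on the families of charts, with the following property. Let the tracking rule use a chart that is valid at $s=\theta$ or $s=(m,\theta)$, and let $H\ge\Lambda(s)$. Suppose that*

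$$\varepsilon\le H^{-\kappa},\qquad\|\hat\theta-\theta\|\le\varepsilon^2,\qquad\|\tilde w-w^*(s)\|\le\varepsilon,\qquad n(z)\ge4/\varepsilon\ \text{ on }K,$$

*and that $\theta=\theta^P$ on a set $K^\circ\subseteq K$. Put $\mathcal E^2=\max_{z\in K}n(z)\|\hat\theta_z-\theta_z\|^2$, with $\mathcal E=0$ if $K$ is empty. Then, against every opponent,*

$$\mathbf E\sum_t(\gamma^*(s)-r_t)\ \le\ H^\kappa\Big(1+\mathcal E^2+\mathbf E\sum_t\mathbf 1\{Z_t\notin K^\circ\}\Big).$$

*The sums run over the periods of the epoch before any fixed time. Expectations are conditional on the history at the start of the epoch.*

PROOF. Write $a\lesssim b$ for $a\le H^cb$, where $c$ depends only on the families of charts. The exponent $\kappa$ is chosen at the end, large compared with the finitely many exponents $c$ that occur.

*Step 1: local coordinates.* Within distance 1 of $(\theta,w^*)$, the polynomials of the chart, the $f_{xb}$, and all their derivatives are $\lesssim1$ in absolute value. Hence $|\partial\Phi_j/\partial w_j|$ and $|U_f|$ are at least $1/(2H)$ on a ball of radius $\varrho=H^{-c_1}$ about that point.

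On a smaller ball $\mathcal N$, of radius $H^{-c_2}$, we have $|\Phi_j(\theta',w_1,\dots,w_{j-1},w_j^*)|\le \varrho/(8H)$. So exactly one root lies within $\varrho$ of $w_j^*$, and it lies within $\varrho/4$. Since $\varepsilon\le \varrho/4$, this root is $\varphi_j$.

Implicit differentiation shows that the first and second derivatives of $\varphi_j$ are $\lesssim1$ on $\mathcal N$. So are $c_{fj}$ and its first derivatives. Moreover, $\varphi_j$ depends on $\theta'$ only through $\theta'_{\le i_j}$, and $c_{fj}$ only through $\theta'_{\le i_f}$. By (C2) and (C3),

$$f(\theta,w)=\sum_jc_{fj}(\theta,w)\,y_j(\theta,w),\qquad y_1(\theta,w)=\gamma-\gamma^*. \tag{4.1}$$

Induction on $j$ gives $\|w(u)-w^*\|\lesssim\varepsilon$, so all points used lie in $\mathcal N$. It also gives $\|w(u)-w(u')\|\lesssim\|u-u'\|$. From now on write

$$y_j=y_j(\theta,w(u))=u_j+\beta_j(u),\qquad\beta_j(u)=\varphi_j(\hat\theta,w(u))-\varphi_j(\theta,w(u)).$$

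Then $|\beta_j|\lesssim\varepsilon^2$, and therefore $|\beta_j|\le\varepsilon/2$.

If $i_j=0$, then $u_j=\beta_j=y_j=0$. By (4.1), the relations of rank 0 hold exactly at $w(u)$. Thus each $\xi_x$ is a probability vector with support $I(x)$, and its positive entries are at least $1/(2H)$.

The weights decrease, so $\|\hat\theta_{\le i}-\theta_{\le i}\|\le\mathcal E/\sqrt{n_i}$. For $i_j\ge1$ put $\nu_j=n_{i_j}$. The derivative bounds give

$$\sqrt{\nu_j}\,|\beta_j(u)|\lesssim\mathcal E,\qquad\sqrt{\nu_j}\,|\beta_j(u')-\beta_j(u)|\lesssim\mathcal E\,\|u'-u\|. \tag{4.2}$$

*Step 2: one update.* Let $Y$ have coordinates $\sqrt{\nu_j}\,y_j$ for $i_j\ge1$. Put $W(u)=|Y|^2/2$, where $|\cdot|$ is the Euclidean norm. For a pair that is not open, define its *advantage* as

$$\alpha=f_{xb}(\theta,w(u))+y_1=\sum_{a\in I(x)}\xi_x(a)\,\mathcal L(x,a,b;\theta,h)-h(x)-\gamma^* .$$

For a slack pair $\alpha\ge0$, because $f_{xb}(\theta,w^*)\ge1/H$ and $\|w(u)-w^*\|\lesssim\varepsilon$.

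Now take a tight pair, and let $\Gamma$ have coordinates $G_j(\theta)/\sqrt{\nu_j}$. By (4.1), $\alpha=\langle\Gamma,Y\rangle+(1-\chi)y_1$. If $\chi=0$, then $y_1\ge\varepsilon/2-|\beta_1|\ge0$. In every case,

$$\alpha\ge\langle\Gamma,Y\rangle. \tag{4.3}$$

The function $G_j$ vanishes unless $i_j\le\iota$, in which case $1/\nu_j\le\tau$. Writing $u'$ for the updated vector, we obtain

$$|\Gamma|\lesssim\sqrt\tau,\qquad\|u'-u\|\lesssim\tau,\qquad |G_j(\hat\theta)-G_j(\theta)|/\sqrt{\nu_j}\lesssim\mathcal E\tau. \tag{4.4}$$

The point $-\beta_j(u')$ belongs to $[-\varepsilon,\varepsilon]$, so the projection in (III) does not increase the distance to it. Therefore $|Y'|\le|(1-\tau)Y+\Gamma+\zeta|$, where

$$\zeta_j=\frac{G_j(\hat\theta)-G_j(\theta)}{\sqrt{\nu_j}}+\sqrt{\nu_j}\,\big[\tau\beta_j(u)+\beta_j(u')-\beta_j(u)\big].$$

By (4.2) and (4.4), $|\zeta|\lesssim\mathcal E\tau$. Expanding the square and using $\tau\le1$ gives

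$$|Y'|^2-|Y|^2\le2\langle\Gamma,Y\rangle-\tau|Y|^2+H^c\tau(1+\mathcal E)|Y|+H^c\tau(1+\mathcal E^2).$$

Maximize the two middle terms over $|Y|$ and apply (4.3). This yields

$$W(u')-W(u)-\alpha\ \lesssim\ \tau(1+\mathcal E^2). \tag{4.5}$$

*Step 3: rewards.* Let $u(t)$ be the value of $u$ in period $t$, let $h_t$ be the bias component of $w(u(t))$, and put $\Psi_t=W(u(t))-h_t(X_t)$. Let $\tau_t$ be the step $\tau$ when the pair is tight, and 0 otherwise. Write $\mathbf E_t$ for expectation given the history and $B_t$. Under this conditioning $A_t$ still has law $\xi_{X_t}$, and $u(t+1)$ is determined.

For a pair that is not open, $\mathbf E_t[r_t+h_t(X_{t+1})]-h_t(X_t)-\gamma^*$ differs from $\alpha$ by $\lesssim\mathbf E_t\mathbf 1\{Z_t\notin K^\circ\}$. For an open pair this quantity is $\lesssim1$ in absolute value, while $\mathbf E_t\mathbf 1\{Z_t\notin K^\circ\}\ge1/(2H)$. Also $\|h_{t+1}-h_t\|\lesssim\tau_t$. Together with (4.5), these facts give

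$$\mathbf E_t[\gamma^*-r_t+\Psi_{t+1}-\Psi_t]\ \lesssim\ \tau_t(1+\mathcal E^2)+\mathbf E_t\mathbf 1\{Z_t\notin K^\circ\}. \tag{4.6}$$

By (4.2), $W(0)\lesssim\mathcal E^2$. Since $W\ge0$, the initial value of $\Psi$ exceeds its final value by $\lesssim1+\mathcal E^2$. After summing (4.6), it remains to prove that $\mathbf E\sum_t\tau_t\lesssim1$.

*Step 4: the sum of the steps.* A tight pair of rank $i$ produces the triple $z_i$ with conditional probability at least $1/(2H)$. That triple occurs at most $n_i+1\le2n_i$ times in the epoch. Hence the expected number of periods with a tight pair of rank $i$ is at most $4Hn_i$. It follows that the steps $\tau_t$ outside raising steps have expected sum at most $4H|\mathcal Z|$.

In a raising step $c_{f1}=0$, so $G_1=1$ and $\nu_1=1/\tau$. Since $\tau\le\varepsilon/4$, the projection does not affect $u_1$, which increases by $\tau(1-u_1)\ge\tau/2$. In any other step $u_1$ decreases by $\lesssim\tau_t$. Because $u_1$ starts at 0 and never exceeds $\varepsilon$,

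$$\sum_{\text{raising}}\tau_t\ \lesssim\ 1+\sum_{\text{other}}\tau_t$$

on every path. This completes the proof. □

## 5. The asymptotic lower bounds for the regret

The argument is the change of measure of Lai and Robbins (1985). The obstruction in part (i), a state that may or may not be reachable, was identified for MDPs by Fruit, Pirotta and Lazaric (2018).

**THEOREM 2.** *Suppose that $|S|\ge2$ and $|A(1)|\ge2$, and let $x_0=1$. Fix an adaptive policy $\pi$, and take all limits along a fixed infinite sequence of horizons.*

(i) *If $R_N^\pi=o(\sqrt N)$ for every game in $\mathcal P$, then $R_N^\pi/\log N\to\infty$ for some game in $\mathcal P$.*

(ii) *If $R_N^\pi=o(\sqrt N)$ for every game in $\mathcal P_c\cap\mathcal P_1$, then $\liminf R_N^\pi/\log N>0$ for some game in that class.*

PROOF. In the games below the opponent's actions have no effect. In state 1 one action $a_0$ pays $1/2$. A use of any other action there is called a *trial*, and under $P_0$ it pays 0.

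For (i), all other states pay 1, and under $P_0$ every transition leads to state 1. Under $Q$, a trial leads instead to state 2 with probability $q\in(0,1)$, and all states other than 1 lead to state 2. Take $h(1)=0$. Equation (2.1) holds for $P_0$ with $g=1/2$ and $h=1/2$ elsewhere, and for $Q$ with $g=1$ and $h=1/q$ elsewhere.

For (ii), all transitions are uniform on $S$ and all other states pay 0. Under $Q$, a trial pays 1 with probability $q=3/4$. Both games belong to $\mathcal P_c\cap\mathcal P_1$.

Put $t_N=\log N/(2|\log(1-q)|)$. Let $\mathcal A$ be the set of histories of length $N$ that are possible under $P_0$, have at most $t_N$ trials, and spend at least $N/(2|S|)$ periods in state 1. Then

$$\mathbf P_Q(\mathcal A)\ge(1-q)^{t_N}\,\mathbf P_{P_0}(\mathcal A)=N^{-1/2}\,\mathbf P_{P_0}(\mathcal A).$$

Under $Q$, the action $a_0$ falls short of the maximum in (2.1) by at least $1/4$. Hence $R_N^\pi(1,Q)\ge cN\,\mathbf P_Q(\mathcal A)-O(1)$ for some $c>0$, and so $\mathbf P_{P_0}(\mathcal A)\to0$.

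Under $P_0$ the condition on visits has probability tending to 1. The number of trials therefore exceeds $t_N$ with probability tending to 1. Each trial costs $1/2$, so

$$\liminf R_N^\pi(1,P_0)/\log N\ge1/(4|\log(1-q)|).$$

This proves (ii), and letting $q\downarrow0$ proves (i). □

## 6. Optimal order of the tracking policies

In this section constants and $O(\cdot)$ terms may depend on $P$, but not on the opponent or the initial state.

**THEOREM 3.** *For every $P\in\mathcal P$, $\ Ng-V_N^{\pi_1}(x_0,P)\le\omega(N)\log N+O(1)$.*

PROOF. For all large $l$, the following hold in block $l$, with $M=M_l$. First, $\gamma^*(K,M,\theta^P)\ge g$ for all $K$, by Lemma 1(i). Second, $(M,\theta^P)\in\mathcal K_M$ for all ordered $K$, by Lemma 4(i). Third, ages are $O(l)$ by Lemma 2(i), so all weights on $K$ exceed $4/\varepsilon_M$. The earlier blocks contribute $O(1)$.

Call an epoch *accurate* if $\|\hat\theta-\theta^P\|\le\delta_M$ on $K$. By Hoeffding's inequality, the probability that block $l$ contains an inaccurate epoch is at most

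$$C\sum_{i\ge0}\exp\{-2^{i+1}(l+1)\}=O(e^{-2l}).$$

The block has $2^l$ periods, so inaccurate epochs contribute $O(1)$ in total.

In an accurate epoch the required $\tilde\theta$ exists. By Lemma 4(ii), Proposition 1 applies with $s=(M,\theta^P)$, $H=H_M$ and $K^\circ=K$. Let $\delta$ be the value of $\delta_M$ in the last block that starts before $N$. Then $H_M^\kappa\le1/\delta$ in all the epochs concerned. By Lemma 2, their expected total loss is

$$O\big(\delta^{-1}(\log N+\delta^{-2}\log N)\big).$$

Since $\delta\to0$ and $\delta^{-4}\le\omega(N)$ for large $N$, the claim follows. □

The policy $\pi_1$ can lose more than a constant times $\log N$, because it requires increasing accuracy from every triple it relies on. Rules (b)–(d) of $\pi_0$ avoid this. If small errors outside $K'$ cannot conceal a higher value, a fixed accuracy suffices there. If they can, the missing observations can be bought at a vanishing price per observation.

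**THEOREM 4.** *Consider a stage of $\pi_0$ of length $L$, and the expected loss up to any fixed time within it.*

(i) *This loss is $O(\log L)$ if $m=\infty$ and $P\in\mathcal P_c$, or if $m=D$ and $P\in\mathcal P_D$.*

(ii) *It is $O(\omega(\sqrt L)^{1/2}\log L)$ if $m=\infty$ and $P\in\mathcal P$.*

PROOF. We may assume that $L$ is large. Then $\theta^P\in\mathcal K_M$ for all ordered $K$ and all $K'$. By (3.2),

$$H_M^\kappa=1/\varepsilon_M\le1/\delta\le\log\ell .$$

Weights on $K$ are at least a constant times $\sqrt\ell$, so they exceed $4/\varepsilon_M$. In all cases $\gamma^*(\theta^P)\ge g$, by Lemma 1(i). By Theorem 3, the conditional expected loss after falling back is at most $2\ell/\delta$.

Let $T$ be the first start of an epoch, no later than the moment of falling back, at which some triple with $\bar n(z)\ge\ell$ has $\|\hat\theta_z-\theta_z^P\|>\ell^{-1/4}$. Put $T=\infty$ if there is none. Hoeffding's inequality gives

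$$\mathbf P(T<\infty)=O(e^{-2\sqrt\ell}). \tag{6.1}$$

*Step 1: the loss from time $T$ on.* Call an epoch *safe* if $\|\hat\theta_z-\theta_z^P\|\le\sqrt{\ell/\bar n(z)}$ for every sampled triple. The probability that some epoch is unsafe is $O(\ell L^{-2})$, so unsafe epochs contribute $o(1)$.

Consider a safe epoch in which (b) is used. There $\tilde\theta$ and $\theta^P$ differ by at most $2\delta$ on $K'$. Lemma 4(iii) supplies a point $\theta^\circ$ at which the chart in use is valid and which equals $\theta^P$ on $K'$. Since $\delta\le1/\sqrt\lambda$,

$$\|\theta^P-\theta^\circ\|\le\frac1{\sqrt\lambda}+\delta+\frac{\rho(\tilde\theta)}4\le\frac{\rho(\tilde\theta)}2<\rho(\theta^\circ).$$

The definition of $\rho$ now gives $\gamma^*(\theta^\circ)\ge\gamma^*(\theta^P)\ge g$.

We also have $\|\hat\theta-\theta^\circ\|\le\delta+\varepsilon_M^2/2\le\varepsilon_M^2$. Apply Proposition 1 with $s=\theta^\circ$, $H=H_M$ and $K^\circ=K'$. Here $\mathcal E^2\le\ell/\delta^2$: on $K'$ this follows from safety, and on $K\setminus K'$ from $n(z)<\ell/\delta^2$. With Lemma 2(iii), the conditional expected loss of the epoch is $O(\ell^2)$.

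There are $O(\ell)$ epochs, and probing and falling back together cost $O(\ell^2)$. By (6.1), the expected loss from time $T$ on is at most $O(\ell^3e^{-2\sqrt\ell})+o(1)=o(1)$.

*Step 2: tracking before time $T$.* Here $\|\hat\theta-\theta^P\|\le\ell^{-1/4}\le\delta$ on $K$. A point $\tilde\theta$ therefore exists whenever $\theta^P$ is solvable, and any chosen $\tilde\theta$ lies in the cell of $\theta^P$. In particular, $\rho(\tilde\theta)=0$ if and only if $\rho(\theta^P)=0$.

Let $\rho_0$ be the least positive value of $\rho(\theta^P)$ over all $K'\subseteq K$. By continuity on cells, for large $L$ every positive $\rho(\tilde\theta)$ is at least $\rho_0/2$. Hence $\lambda$ stays below $\lambda_0=512/\rho_0^2$, which is less than $\delta^{-2}$. By Lemma 2(iii), only $O(\ell)$ periods before $T$ have $Z_t\notin K$.

Apply Proposition 1 with $s=\theta^P$ and $K^\circ=K$. For $H$ take the largest of the finitely many condition numbers $\Lambda(\theta^P)$, which does not depend on $L$. The hypotheses hold by Lemma 4(ii). By Lemma 2, the tracking epochs before $T$ contribute $O(\ell)$.

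Probing and falling back cost $O(e^{1/\delta}\ell)$ in any case. In view of (3.2), this proves (ii).

*Step 3: probing before time $T$.* Assume the hypotheses of (i). There is a constant $D_0$ such that all restricted problems with parameter near $\theta^P$ are solvable with $\max h^*\le D_0$. For $m=\infty$ this is Lemma 1(ii), and for $m=D$ it is immediate. Before $T$, therefore, the policy can fall back only by exhausting its probing periods.

Put $c_0=1+|S|D_0$. When $0\le h\le D_0$, changing $\theta$ by $v$ changes $\mathcal L(z;\theta,h)$ by at most $c_0v$. In particular, $\gamma^*$ is $c_0$-Lipschitz near $\theta^P$.

In a probing epoch $\rho(\theta^P)=0$. Let $\theta^{P,\eta}$ be $\theta^P$ with $\eta>0$ added to the rewards on $K\setminus K'$. There are points $\theta'$ arbitrarily close to $\theta^P$, equal to it on $K'$, with $\gamma^*(\theta')>\gamma^*(\theta^P)$. Once $c_0\|\theta'-\theta^P\|\le\eta$, the point $w^*(\theta')$ is feasible at $\theta^{P,\eta}$. Thus $\gamma^*(\theta^{P,\eta})-\gamma^*(\theta^P)$ is a positive semialgebraic function of $\eta\in(0,1]$. Consequently, for some $c_1$ and all small $\eta$,

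$$\gamma^*(\theta^{P,\eta})\ge g+\eta^{c_1}. \tag{6.2}$$

Let $(\gamma,h,\xi)$ be the solution used in (d). By (6.2), $\gamma\ge g+\delta^{2c_1}-c_0\ell^{-1/4}$. In (2.2), replace the estimates by the true parameters and use $1/\delta\le\log\ell$. For large $L$, every probing period before $T$ satisfies

$$\mathbf E_t\big[g-r_t+h(X_t)-h(X_{t+1})\big]\le-\tfrac12\delta^{2c_1}+\mathbf E_t\big[\delta^2\mathbf 1\{Z_t\notin K'\}+(1+D_0)\mathbf 1\{Z_t\notin K\}\big].$$

Sum over these periods, and let $J$ be their number. The terms in $h$ contribute at most $D_0$ per epoch. The first indicator equals 1 in $O(\ell/\delta^2)$ periods, and the second in $O(\ell)$ periods. The expected loss from probing before $T$ is therefore at most

$$O(\ell)-\tfrac12\delta^{2c_1}\,\mathbf EJ .$$

The probability of falling back before $T$ is at most $\mathbf EJ/(e^{1/\delta}\ell)$. The expected cost of doing so is then at most $2\delta^{-1}e^{-1/\delta}\,\mathbf EJ$. For small $\delta$ the negative term above cancels it. With Steps 1 and 2, this proves (i). □

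## 7. Extensions

**Arbitrary finite games.** The proof of Theorem 3 uses (2.1) only through Lemma 1(i), which needs only an inequality. Let $P$ be any finite game, and suppose that $\gamma\le1$, $h$ and a stationary strategy $\xi$ satisfy

$$\sum_a\xi_x(a)\,[\,r(x,a,b)+p(x,a,b)h\,]\ge\gamma+h(x) \tag{7.1}$$

for all pairs. Then the same proof gives $V_N^{\pi_1}(x_0,P)\ge N\gamma-\omega(N)\log N-O(1)$.

**Opponents who use part of the game.** If a pair never occurs, none of its triples enters $K$, and its constraint in (2.2) holds automatically. Against a given opponent, (7.1) is therefore needed only for the pairs that occur with positive probability. Thus $\pi_1$ also secures the value of the game restricted to the actions that the opponent uses, provided that this restricted game satisfies (2.1).

**Open questions.** Theorem 1 gives the order of the regret. The best coefficient of $\log N$ at a general communicating game, which would complete the analogy with Burnetas and Katehakis (1997), is not determined here. We also do not know whether the cell decomposition can be replaced by a computation of polynomial size.

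## Appendix A

We use four standard facts about semialgebraic sets; see Bochnak, Coste and Roy (1998, Chapters 2 and 5) and van den Dries (1998, Chapter 3).

(F1) A first-order formula over the ordered field $\mathbb R$ with integer coefficients is equivalent to a quantifier-free one with integer coefficients. In particular, $\gamma^*$, $w^*$, $\rho$ and the set on which a given chart is valid are semialgebraic.

(F2) A semialgebraic set is a finite union of connected semialgebraic analytic submanifolds.

(F3) Given finitely many semialgebraic sets and functions, there is a finite cylindrical decomposition into cells such that each set is a union of cells and each function is continuous on the cells in its domain. Cells are locally closed. The projections of two cells onto the first $i$ coordinates are equal or disjoint, and such a projection is an open map from a cell onto its image.

(F4) A positive semialgebraic function of one real variable $v$ is at least $v^{-c}$ for large $v$, and at least $v^{c}$ for small $v>0$, for some $c>0$.

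PROOF OF LEMMA 1. (i) Normalize $\min h=0$, and let $\xi$ attain the maxima in (2.1). Since $r(z)+p(z)h\le1+\max h$, the point $(g,h,\xi)$ is feasible.

(ii) Take a neighborhood of $\theta^P$ in which the positive transition probabilities of $P$ stay bounded away from zero. Let $\mathcal Th(x)$ be the value of the matrix game $[\mathcal L(x,a,b;\theta,h)]_{a,b}$. The operator $\mathcal T$ is monotone and commutes with the addition of constants, so it is nonexpansive.

For $1/2\le\beta<1$, let $v$ be the fixed point of $v\mapsto\mathcal T(\beta v)$, and put $u=v-\min v$. Then

$$u+(1-\beta)\min v=\mathcal T(\beta u),\qquad 0\le(1-\beta)\min v\le2 .$$

Given a nonempty proper $U\subset S$, take $x\in U$ as in the definition of $\mathcal P_c$. Uniform randomization at $x$ gives $\mathcal T(\beta u)(x)\ge c\min_{S\setminus U}u$, where $c>0$ does not depend on $\beta$, $K$ or $\theta$. Hence

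$$\min_{S\setminus U}u\le(\max_Uu+2)/c .$$

Start from a state where $u=0$, and add states to $U$ in increasing order of $u$. This bounds $\max u$ by a constant $D_0$.

Letting $\beta\uparrow1$ along a subsequence, we obtain $g'$ and $h$ with $\mathcal Th=g'+h$ and $0\le h\le D_0$. Any feasible $(\gamma,h',\xi')$ satisfies $\mathcal Th'\ge\gamma+h'$, and iteration gives $\gamma\le g'$. So the optimum is $\min\{g',1\}$, and it is attained with $h$. The case $K=\mathcal Z$, $\theta=\theta^P$ gives (2.1). □

PROOF OF LEMMA 2. Let $J_0=\lfloor\log_2N\rfloor+1$. Let $e$ be the number of epochs that start before $N$, and let $e_{zj}$ be the number of these with $\bar n(z)=2^j$. There are at most $|\mathcal Z|J_0$ relevant indices $(z,j)$, and $\sum e_{zj}\le|\mathcal Z|e$.

(i) At most $(|\mathcal Z|+1)J_0$ epochs end at a power of two. An epoch ended by the weight of $z$, with $\bar n(z)=2^j$, contains at least $2^j/\sqrt{e_{zj}}$ occurrences of $z$. Only $2^j$ occurrences take place at this value of $\bar n(z)$, so there are at most $\sqrt{e_{zj}}$ such epochs. By the Cauchy–Schwarz inequality,

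$$e\le1+(|\mathcal Z|+1)J_0+|\mathcal Z|\sqrt{J_0e},$$

and hence $e\le CJ_0$.

(ii) Let $Q_{zj}$ be $2^j$ times the squared error of the mean of the first $2^j$ outcomes of $z$. Hoeffding's inequality bounds $\mathbf EQ_{zj}^2$ by a constant. The sum in question is at most

$$\sum_{z,j}Q_{zj}\sum_{i=1}^{e_{zj}}i^{-1/2}\le\sum_{z,j}2Q_{zj}\sqrt{e_{zj}}\le\sum_{z,j}(Q_{zj}^2+e_{zj}).$$

Take expectations and use (i).

(iii) After such a period, the count of $Z_t$ is at most $\max\{1,2\bar n(Z_t)\}\le2J$. □

PROOF OF LEMMA 3. *A valid chart exists at every solvable $s$.* Let $\mathbb F_i\subset\mathbb R$ be the field generated over $\mathbb Q$ by the coordinates of $\theta_{\le i}$, and by $m$ in the variable regime.

The point $w^*$ is the unique solution of a first-order formula with integer coefficients and parameters $s$. By (F1), each $w_j^*$ forms a one-point set described by sign conditions on polynomials over $\mathbb F_k$. It is therefore algebraic over $\mathbb F_k$.

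Let $i_j$ be the least $i$ for which $w_j^*$ is algebraic over $\mathbb F_i(w_1^*,\dots,w_{j-1}^*)$. Clear denominators in the corresponding minimal polynomial, and replace the field generators by variables, to obtain $\Phi_j$. In characteristic zero the root is simple, so the conditions on $\Phi_j$ in (C2) hold.

Fix $i$, and let $\mathcal J=\{j:i_j\le i\}$. Adjoin $w_1^*,\dots,w_d^*$ to $\mathbb F_i$ one at a time. The $j$th extension is algebraic exactly when $j\in\mathcal J$. Hence $\mathbb F_i(w^*)$ has transcendence degree $d-|\mathcal J|$ over $\mathbb F_i$, and the prime ideal

$$\mathfrak p=\{f\in\mathbb F_i[w]:\ f(w^*)=0\}$$

has height $|\mathcal J|$.

A localization of a polynomial ring at a prime ideal is a regular local ring (Matsumura 1986, Theorem 19.5). So the maximal ideal $\mathfrak m$ of $\mathbb F_i[w]_{\mathfrak p}$ satisfies $\dim\mathfrak m/\mathfrak m^2=|\mathcal J|$ over the residue field $\mathbb F_i(w^*)$.

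The polynomials $\Phi_j$, $j\in\mathcal J$, evaluated at the given parameter, belong to $\mathfrak p$. Their gradients at $w^*$ are linearly independent, because the system is triangular with nonzero diagonal. The gradient at $w^*$ defines a linear map on $\mathfrak m/\mathfrak m^2$, so these polynomials form a basis of that space. By Nakayama's lemma they generate $\mathfrak m$.

Every relation $f$ of rank $i$ belongs to $\mathfrak p$. Consequently $Uf=\sum_{j\in\mathcal J}C_j\Phi_j$ for some $U,C_j\in\mathbb F_i[w]$ with $U(w^*)\ne0$. Clearing denominators gives $U_f$ and $C_{fj}$, and the chart is valid at $s$.

*Finitely many charts suffice.* Split the graph of $w^*$ into finitely many semialgebraic parts on which the supports and tight pairs are constant. We show by induction on dimension that every semialgebraic subset $\mathcal G$ of one part is covered by finitely many charts. By (F2) we may assume that $\mathcal G$ is a connected analytic manifold.

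A polynomial in $(s,w)$ either vanishes identically on $\mathcal G$ or vanishes on a subset of smaller dimension. There are only countably many polynomials with integer coefficients. Hence $\mathcal G$ has a point at which only those of the first kind vanish. Take a chart that is valid at this point.

Conditions (C2) and (C3) amount to finitely many equations $q(s,w^*)=0$ and inequations $q(s,w^*)\ne0$ with integer coefficients. By the choice of the point, the equations hold throughout $\mathcal G$. The inequations fail only on a semialgebraic subset of smaller dimension, which is empty if $\dim\mathcal G=0$. The induction hypothesis covers that subset. □

PROOF OF LEMMA 4. (i) A cell is locally closed, so $\overline{\mathcal C}\setminus\mathcal C$ is closed and disjoint from $\mathcal C$. Thus $\mathcal C_M$ is compact, and every point of $\mathcal C$ belongs to it for large $M$.

In the variable regime, $(m,\theta)$ lies in a single cell $\mathcal C$ for all large $m$. Its distance to $\overline{\mathcal C}\setminus\mathcal C$ is either infinite or a positive semialgebraic function of $m$. By (F4) it eventually exceeds $e^{-m}$.

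(ii) There are finitely many choices of $K$, its order and $K'$. The function $\Lambda$ is continuous on solvable cells, so we may choose $H_M$ with $\Lambda<H_M$ on the solvable part of $\mathcal K_M$. The sets $\mathcal C_M$ of distinct cells are disjoint and compact, and $w^*$ is uniformly continuous on each solvable one. Any sufficiently small $\delta_M$ will do.

(iii) Let $\operatorname{pr}$ be the projection onto the coordinates of $K'$, and let $\mathcal C$ be the cell of $\tilde\theta$. If two cells have disjoint projections, the projections of their compact parts are a positive distance apart. For small $\delta_M$, therefore, $\operatorname{pr}\theta\in\operatorname{pr}\mathcal C$.

By continuity, each $\theta_1\in\mathcal C_M$ has a relatively open neighborhood $O\subseteq\mathcal C$ in which any two points $\tilde\theta,\theta^\circ$ satisfy the four required inequalities. By (F3), $\operatorname{pr}O$ contains all points of $\operatorname{pr}\mathcal C$ within some distance $v>0$ of $\operatorname{pr}\theta_1$. Finitely many of the sets $O\cap\{\theta':\|\theta'-\theta_1\|<v/2\}$ cover $\mathcal C_M$. It suffices to take $2\delta_M$ smaller than each of the corresponding numbers $v/2$. □

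## Appendix B

Both examples have one state. The bias is then $h^*=0$, and we omit it.

EXAMPLE 1. Take a $2\times2$ reward matrix with entries in $(0,1)$ and $\min\{r_{11},r_{22}\}>\max\{r_{12},r_{21}\}$. Suppose that the entries of the first column have the larger weights. Put $d_1=r_{11}-r_{21}$ and $d_2=r_{22}-r_{12}$. A valid chart has coordinates

$$y_\gamma=\gamma-\frac{r_{11}r_{22}-r_{12}r_{21}}{d_1+d_2},\qquad y_\xi=\xi(1)-\frac{\gamma-r_{21}}{d_1},$$

of ranks 4 and 2, together with $\xi(1)+\xi(2)-1$, of rank 0. When the last of these vanishes, the advantages against the two columns are

$$\alpha_1=d_1y_\xi+y_\gamma,\qquad\alpha_2=-d_2y_\xi-(d_2/d_1)\,y_\gamma .$$

Each use of column 1 pushes both offsets up, and each use of column 2 pushes both down. Apart from shrinkage and projection, the opponent can keep them in balance only by using the columns in approximately the equilibrium ratio $d_2:d_1$.

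EXAMPLE 2. Take three rows and the four columns

$$v\mathbf 1+e,\qquad v\mathbf 1-\mu e,\qquad v\mathbf 1+e',\qquad v\mathbf 1-\mu'e',$$

where $\mu,\mu'>0$, the vectors $e,e'$ are small, linearly independent and have coordinate sum zero, and $0<v<1$. The value is $v$, and the controller's only optimal strategy is uniform. The opponent may use the first two columns about $N$ times and the last two about $\sqrt N$ times, in optimal proportions.

The optimal strategy is then estimated only with an error of order $N^{-1/4}$. However, $v$ and $\mu$ are determined by the first two columns, and their advantages satisfy $\alpha_2=-\mu\alpha_1$ for every strategy. The estimated matrix generally satisfies no such identity. Condition (C3) records it, so that the errors in the last two columns do not enter the payoffs against the first two at first order.

## References

Bartlett, P. L., A. Tewari (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *Proc. 25th Conf. Uncertainty in Artificial Intelligence*.

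Bewley, T., E. Kohlberg (1976). The asymptotic theory of stochastic games. *Math. Oper. Res.* **1** 197–208.

Bochnak, J., M. Coste, M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Boone, V. (2025). Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064.

Boone, V., O.-A. Maillard (2025). The regret lower bound for communicating Markov decision processes. arXiv:2501.13013.

Brafman, R. I., M. Tennenholtz (2002). R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *J. Mach. Learn. Res.* **3** 213–231.

Burnetas, A. N., M. N. Katehakis (1997). Optimal adaptive policies for Markov decision processes. *Math. Oper. Res.* **22** 222–255.

Dembo, A., Y. Peres (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

Fruit, R., M. Pirotta, A. Lazaric (2018). Near optimal exploration-exploitation in non-communicating Markov decision processes. *Adv. Neural Inform. Process. Systems* **31**.

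Gaubert, S., J. Gunawardena (2004). The Perron–Frobenius theorem for homogeneous, monotone functions. *Trans. Amer. Math. Soc.* **356** 4931–4950.

Ito, S., H. Luo, A. Maiti, T. Tsuchiya, Y. Wu (2026). Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret. arXiv:2602.06348.

Jafarnia-Jahromi, M., R. Jain, A. Nayyar (2021). A Bayesian learning algorithm for unknown zero-sum stochastic games with an arbitrary opponent. arXiv:2109.03396.

Jaksch, T., R. Ortner, P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.* **11** 1563–1600.

Lai, T. L., H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* **6** 4–22.

Maiti, A., K. Jamieson, L. J. Ratliff (2025). On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233.

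Matsumura, H. (1986). *Commutative Ring Theory*. Cambridge University Press.

O'Donoghue, B., T. Lattimore, I. Osband (2021). Matrix games with bandit feedback. *Proc. 37th Conf. Uncertainty in Artificial Intelligence*.

Ritt, J. F. (1950). *Differential Algebra*. American Mathematical Society.

Shapley, L. S. (1953). Stochastic games. *Proc. Nat. Acad. Sci. USA* **39** 1095–1100.

Shimkin, N., A. Shwartz (1995). Asymptotically efficient adaptive strategies in repeated games, Part I: Certainty equivalence strategies. *Math. Oper. Res.* **20** 743–767.

Shimkin, N., A. Shwartz (1996). Asymptotically efficient adaptive strategies in repeated games, Part II: Asymptotic optimality. *Math. Oper. Res.* **21** 487–512.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wei, C.-Y., Y.-T. Hong, C.-J. Lu (2017). Online reinforcement learning in stochastic games. *Adv. Neural Inform. Process. Systems* **30**.

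Xie, Q., Y. Chen, Z. Wang, Z. Yang (2020). Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. *Proc. 33rd Conf. Learning Theory*.

Zhang, Y. (2026). Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proc. 20th Internat. Conf. Machine Learning*.
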